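\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Polarized Ensemble Kalman Inversion\\ Does Not Decouple Uniformly in Time:\\ Lower Bounds and Loss of Solution Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polarized ensemble Kalman inversion (PEKI) uses Gaussian distance weights so that one ensemble can follow several solutions of an inverse problem. Yang and Wu proved that, over one step, separated clusters influence each other only by an exponentially small amount. We show that for the algorithm with perturbed observations this decoupling does not extend to all times. The results concern a fixed finite ensemble, a fixed polarization radius, and solutions at which the forward map is smooth with injective Jacobian. First, for every radius, the distance after $n$ steps to a configuration occupying several solutions, with at least three particles at each, is almost surely not $o(1/\log n)$. Second, if some cluster has at least four particles, the ensemble almost surely leaves a fixed neighborhood of the configuration for good. We prove this for two solutions and every radius under a mild condition on the Jacobians, and for up to five solutions of a quadratic map and every small radius, which covers the Himmelblau benchmark. Third, for even scalar maps with positive derivative on the positive axis, every radius, and at least seven particles, almost surely every limit point of the ensemble is a single cluster. A cluster of at least three particles evolving alone is stable. In an explicit example, the one-step coupling error tends to zero with the separation while the long-time error tends to infinity.
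\end{abstract}

\section{Introduction}

A nonlinear inverse problem can have several well-separated solutions, for instance because the observations are invariant under a symmetry. Ensemble Kalman inversion (EKI)~\cite{ILS} needs no derivatives of the forward map, but it moves all particles with one Kalman gain and is therefore poorly suited to such problems. Polarized ensemble Kalman inversion (PEKI), studied by Yang and Wu~\cite{YW}, gives each particle its own gain, computed with Gaussian weights of radius $\kappa$.

The main estimate of~\cite{YW} compares one PEKI step with the step that a cluster would take if the other clusters were deleted. For clusters at distance $d$, the difference is of order $\exp(-d^2/2\kappa^2)$. The experiments in~\cite{YW} also show cluster-wise errors that fit a power law in the iteration number. No long-time theorem is claimed there, but two improvements suggest themselves: a decoupling estimate that is uniform in time, and a theorem of convergence to several solutions. Both look plausible. The predictions of all clusters approach the same data, so the cross-cluster terms vanish at the intended limit.

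In this work, we show that both improvements are false for PEKI with perturbed observations. Near a single solution, the gain is quadratic in the displacements of the particles. A second cluster adds a term that is linear in these displacements. Its coefficient is exponentially small, but it takes over once the clusters are tight enough. Through this term the observation perturbations act multiplicatively on the gain, and they produce bursts that scatter the clusters again.

The main findings, for smooth forward maps and nondegenerate solutions, are the following.
\begin{itemize}
\item For every $\kappa$, the error with respect to several solutions, each carrying at least three particles, almost surely exceeds $c/\log n$ infinitely often (Theorem~\ref{thm:log}). In particular, no power law can persist along a run.
\item For two solutions satisfying a mild condition, and for up to five solutions of a quadratic map with small $\kappa$, the error is almost surely bounded away from zero for all large $n$, provided that some cluster has at least four particles (Theorem~\ref{thm:transient}).
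\item For a class of scalar problems including $\G(\theta)=\theta^2$, with any $\kappa$ and at least seven particles, almost surely every limit point of the ensemble is a single cluster (Theorem~\ref{thm:loss}). As a consequence, the long-time decoupling error can grow with the separation (Corollary~\ref{cor:uniform}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} recalls the algorithm and states the results. Section~\ref{sec:examples} applies them to examples, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Localized updates and ensemble collapse}

Particle-dependent covariances were used for sampling by Reich and Weissmann~\cite{RW}, and polarization was introduced for consensus-based dynamics by Bungert, Roith and Wacker~\cite{BRW}. Wacker~\cite{W} formulated locally weighted EKI and related its statistics to derivatives of the forward map. The closest work to ours is~\cite{YW}, from which we take the algorithm, the cluster-restricted comparison, and the pairwise formula for the covariances. We know of no earlier long-time lower bound for this algorithm.

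For linear forward maps, standard EKI collapses at a polynomial rate, both without~\cite{SS,QB} and with~\cite{BSWW} perturbed observations. Collapse also holds for the coordinate-wise localization of Tong and Morzfeld~\cite{TM}. Our stability result for one cluster is a local, nonlinear, discrete-time variant of the Lyapunov argument of Bl\"omker, Schillings, Wacker and Weissmann~\cite{BSWW}. Herty, Porretta and Visconti~\cite{HPV} destabilize collapsed ensembles on purpose by adding a repulsive force. The instability found here occurs without any added force or inflation.

\subsection{Metastability and noise-induced instability}

Long-lived clusters that eventually merge are known in noisy opinion dynamics~\cite{GPY} and in self-attention models~\cite{GKPR}. There the clusters are moved by persistent noise or by a weak attraction. In PEKI, a configuration supported on exact solutions is a fixed point at which both the drift and the noise vanish, so another mechanism is needed.

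Bursting caused by multiplicative noise near an invariant set is known as on--off intermittency~\cite{PST}. Our proofs borrow two probabilistic ideas. The trace condition of Peres, Popov and Sousi~\cite{PPS} makes a negative power of a norm a supermartingale. The passage from a uniform escape probability to almost sure nonconvergence follows the pattern of Pemantle~\cite{P}.

\section{Methodology}\label{sec:method}

\subsection{General inverse problem}

We seek solutions of $\G(\theta)=y$, where $\G:\R^{d_\theta}\to\R^{d_y}$ is of class $C^3$. An ensemble is a tuple $\theta=(\theta^1,\dots,\theta^J)$, and $g^i=\G(\theta^i)$. We write $|\cdot|$ for the Euclidean norm of any vector, matrix or tuple, and $\|\cdot\|$ for the operator norm.

Let $z_1,\dots,z_M$, with $M\ge2$, be distinct points such that
\[
\G(z_1)=\dots=\G(z_M)=y_0,\qquad A_a:=D\G(z_a)\ \text{is injective for every }a .
\]
Let $I_1,\dots,I_M$ be a partition of $\{1,\dots,J\}$ into clusters of sizes $J_a\ge1$. We call the ensemble $Z$ with $Z^i=z_a$ for $i\in I_a$ an \emph{$M$-mode configuration at level $y_0$}. When $y=y_0$, this is the outcome that PEKI is designed to approach.

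\subsection{Polarized ensemble Kalman inversion}

Put $k(t,x)=\exp(-|t-x|^2/2\kappa^2)$ and
\[
w_{ij}=\frac{k(\theta^i,\theta^j)}{\sum_lk(\theta^i,\theta^l)},\qquad
\bar\theta_i=\sum_jw_{ij}\theta^j,\qquad \bar g_i=\sum_jw_{ij}g^j,\qquad D_i=1-\sum_jw_{ij}^2 .
\]
The local cross-covariance is $C_i^{\theta g}=D_i^{-1}\sum_jw_{ij}(\theta^j-\bar\theta_i)(g^j-\bar g_i)^\top$, and $C_i^{gg}$ is defined in the same way. PEKI with perturbed observations is the Markov chain
\begin{equation}\label{eq:peki}
\theta^i_{n+1}=\theta^i_n+K_i(\theta_n)\bigl(y+\xi^i_n-\G(\theta^i_n)\bigr),\qquad K_i=C_i^{\theta g}(C_i^{gg}+R)^{-1},
\end{equation}
where the $\xi_n^i\sim\mathcal N(0,\Sigma)$ are independent and $0\prec\Sigma\preceq R$. Throughout, the initial ensemble is independent of the perturbations and has pairwise distinct particles. It is otherwise arbitrary. The \emph{cluster-restricted} chain $\widetilde\theta_n$ applies \eqref{eq:peki} to each cluster separately, with the same initial ensemble and perturbations.

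In~\cite{YW}, the noise covariance is $\Gamma$, the run has $N$ steps, $\Sigma=N\Gamma$, and $R=N\Gamma+\lambda I$. We keep $\Sigma$, $R$ and $y$ fixed. The limit $n\to\infty$ then describes a run continued at a fixed step size. It equally describes the final ensemble of the $N$-step algorithm in the small-noise limit $\Gamma=\Sigma/N$. Any fixed metric in the weights reduces to the Euclidean one by a linear change of variables.

\subsection{Long-time properties of PEKI}

We first record that an isolated cluster is stable. The three theorems that follow are thus due to the interaction between clusters.

\subsubsection{Stability of an isolated cluster}

\begin{proposition}[One cluster stays near its solution]\label{prop:stable}
Let $J\ge3$, let $\G(z)=y_0$, and let $D\G(z)$ be injective. There are $c_0,C_0>0$, independent of $\kappa$, with the following property. Suppose that $0<r'\le r\le c_0\min(1,\kappa^2)$, that $|y-y_0|\le r'$, and that all particles start within $r'$ of $z$. Then
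\[
\PP\bigl(|\theta_n^i-z|<r\ \text{for all $i$ and $n$}\bigr)\ge1-C_0(r'/r)^2 .
\]
\end{proposition}

\subsubsection{A logarithmic lower bound}

\begin{theorem}[No rate faster than $1/\log n$]\label{thm:log}
Let $Z$ be an $M$-mode configuration at level $y$ with $J_a\ge3$ for all $a$, and let $\kappa>0$. There is $c>0$, independent of the initial ensemble, such that
\[
\limsup_{n\to\infty}\,(\log n)\,|\theta_n-Z|\ge c\qquad\text{almost surely.}
\]
\end{theorem}

\subsubsection{Transience of multi-solution configurations}

Under a further condition, $Z$ is not even a limit point, and the conclusion survives small errors in the data.

\begin{theorem}[Permanent error floor]\label{thm:transient}
Let $Z$ be an $M$-mode configuration at level $y_0$ with $\max_aJ_a\ge4$. Assume one of the following.
\begin{itemize}
\item[(i)] $M=2$, the vector $A_1(z_2-z_1)$ is not a positive multiple of $A_2(z_2-z_1)$, and $\kappa>0$ is arbitrary.
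\item[(ii)] $\G$ is a polynomial map of degree two, $M\le5$, and $\kappa$ is sufficiently small, depending on $\G$, $Z$ and $R$.
\end{itemize}
Then there is $\delta>0$, independent of the initial ensemble, such that whenever $|y-y_0|\le\delta$,
\[
\liminf_{n\to\infty}|\theta_n-Z|\ge\delta\qquad\text{almost surely.}
\]
\end{theorem}

\subsubsection{Loss of a solution mode}

The number $\delta$ above depends on $\kappa$ and may be very small. In the simplest bimodal problems, the failure occurs on the scale of the separation itself.

\begin{theorem}[Every limit point is a single cluster]\label{thm:loss}
Let $d_\theta=d_y=1$, let $\G$ be even with $\G'>0$ on $(0,\infty)$, and let $y=\G(x_*)$ with $x_*>0$. Let $J\ge7$ and $\kappa>0$. Almost surely, every limit point of $(\theta_n)$ in $\R^J$ has all its coordinates equal.
\end{theorem}

In particular, there are almost surely only finitely many $n$ at which all particles lie within $x_*/2$ of $\{-x_*,x_*\}$ and both solutions are represented.

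\begin{corollary}[No time-uniform decoupling]\label{cor:uniform}
In Theorem~\ref{thm:loss}, choose $\G$ with $\G(t)=|t|$ for $|t|\ge1$. Fix $\kappa,\Sigma,R$, cluster sizes $J_1,J_2\ge3$ with $J_1+J_2\ge7$, and $\epsilon>0$. There is $r'\in(0,1)$ such that for every $x_*\ge2$, if the two clusters start within $r'$ of $-x_*$ and $x_*$, respectively, then
\[
\PP\Bigl(\liminf_{n\to\infty}\,\max_i|\theta_n^i-\widetilde\theta_n^i|\ge x_*-1\Bigr)\ge1-\epsilon .
\]
\end{corollary}

For the same initial ensembles, the bound of \cite[\S3.3.2]{YW} on the first step is $O(x_*e^{-2(x_*-1)^2/\kappa^2})$ times the size of the innovation. So no estimate that tends to zero with the separation can hold at all times, even when the forward map is linear around each cluster.

\begin{remark}[Truncating the kernel]\label{rem:truncate}
Set the weights to zero beyond a fixed positive distance smaller than the separation of the solutions. Near $Z$, the resulting chain is the cluster-restricted one. If $y=y_0$ and all $J_a\ge3$, Proposition~\ref{prop:stable} shows that $Z$ is then stable in probability. Discarding exponentially small weights therefore changes the long-time behavior.
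\end{remark}

\begin{remark}[Scope]
The theorems are asymptotic in $n$. They do not say that the failure is visible within the short runs of~\cite{YW}, and they do not cover the deterministic variant $\xi_n^i=0$. Theorem~\ref{thm:loss} does not exclude $|\theta_n|\to\infty$. The final merging of clusters in our proofs uses the unbounded support of the perturbations and may take very long.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Himmelblau inverse problem}

The first benchmark of~\cite{YW} is $\G(x_1,x_2)=(x_1^2+x_2,\ x_1+x_2^2)$ with $y=(11,7)$. Eliminating $x_2$ gives the quartic $x_1+(11-x_1^2)^2-7$. Its signs alternate at $-4,-3,0,3.3,4$, so it has four simple real roots. Its derivative at a root is $1-4x_1x_2=-\det D\G$, so all four Jacobians are invertible.

If $J\ge13$, every assignment of the particles to the solutions has a cluster of size at least four. There are finitely many assignments. Theorem~\ref{thm:transient}(ii) therefore gives, for every sufficiently small $\kappa$, a number $\delta>0$ with the following property. Almost surely, for all large $n$ and every assignment using at least two solutions,
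\[
\max_a\frac1{J_a}\sum_{i\in I_a}|\theta_n^i-z_a|^2\ge\frac{\delta^2}{2J}.
\]
The averages on the left are the cluster-wise mean squared errors fitted in~\cite{YW}. For any $\kappa$, including the value $1.5$ used there, Theorem~\ref{thm:log} shows that these errors almost surely cannot all decay like a power of $n$, for any fixed assignment with at least three particles in each cluster.

\subsection{Bimodal problems with a reflection symmetry}

Suppose that $\G\circ S=\G$ for a linear map with $S^2=I$, and let $z_2=Sz_1\ne z_1$. Then $A_2S=A_1$, and $v=z_2-z_1$ satisfies $Sv=-v$. Hence $A_1v=-A_2v$, and condition (i) holds whenever $A_1$ is injective. Real phase retrieval has this form, with $S=-I$. The Navier--Stokes example of~\cite{YW} is also built on such a symmetry, although we make no claim about its Jacobian. Condition (i) holds as well for two consecutive simple roots of any scalar equation, since their slopes have opposite signs.

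\section{Conclusions}\label{sec:conclusions}

With Gaussian weights and perturbed observations, the one-step decoupling of PEKI has no time-uniform counterpart. For clusters of at least three particles, convergence to several nondegenerate solutions can never be faster than logarithmic. In the cases of Theorem~\ref{thm:transient} it does not occur at all. In those cases, a convergence theory must therefore limit the horizon or change the algorithm, and Remark~\ref{rem:truncate} gives one change that restores stability. It remains open whether the extra conditions in Theorem~\ref{thm:transient} can be removed, and how the lifetime of a mode depends on $\kappa$ and $J$.

\appendix

\section{Preliminaries and stability of one cluster}

By \cite[Lemma A.1]{YW}, or by direct expansion,
\begin{equation}\label{eq:pair}
C_i^{\theta g}=\frac{P(\theta^i)}{2\sum_{p<q}k(\theta^i,\theta^p)k(\theta^i,\theta^q)},\qquad
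P(t)=\sum_{p<q}k(t,\theta^p)k(t,\theta^q)(\theta^p-\theta^q)(g^p-g^q)^\top,
\end{equation}
and similarly for $C_i^{gg}$. The tuple $K=(K_1,\dots,K_J)$ is a $C^3$ function of $\theta$. We use three general facts.

\emph{Distinctness.} The particles remain pairwise distinct almost surely. Indeed, either $K_i=K_j=0$ and neither particle moves, or their next difference is a nonconstant Gaussian vector.

\emph{Steering.} Suitable values of the perturbations place each particle $i$ at any prescribed point of $\theta^i+\operatorname{range}K_i$. For an open set $O$, the function $\theta\mapsto\PP_\theta(\theta_2\in O)$ is lower semicontinuous by Fatou's lemma. It is positive whenever some values of the perturbations lead to $O$ in two steps. If this is so for every $\theta$ in a compact set, the probability is bounded below on that set.

\emph{Repeated trials.} Suppose that from every ensemble in $U$ with distinct particles, the chain hits $U'$ with probability at least $c>0$. By L\'evy's zero--one law, infinitely many visits to $U$ almost surely imply infinitely many visits to $U'$. Likewise, if a shift-invariant event has probability at least $c$ from each such ensemble, infinitely many visits to $U$ almost surely imply that event.

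\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $\zeta$ be a centered Gaussian vector with covariance $\Lambda$.
\begin{itemize}
\item[(a)] If $\tr\Lambda\ge\frac52\|\Lambda\|$ and $x\neq0$, then $\E|x+\zeta|^{-1/2}\le|x|^{-1/2}$.
\item[(b)] For $x\ne0$, $\E|x+\zeta|^{-1/2}\le|x|^{-1/2}(1+C\|\Lambda\|/|x|^2)$ with an absolute constant $C$.
\item[(c)] If $\Lambda\neq0$, then $\PP(|x+\zeta|\le t)\le t\|\Lambda\|^{-1/2}$ for all $x$ and $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is a Gaussian form of the trace condition of~\cite{PPS}. For $\varphi(x)=(\epsilon+|x|^2)^{-1/4}$,
\[
\tr(\Lambda D^2\varphi)\le\tfrac12(\epsilon+|x|^2)^{-5/4}\bigl(\tfrac52\|\Lambda\|-\tr\Lambda\bigr)\le0 .
\]
So $\E\varphi(x+\sqrt t\,\zeta)$ is nonincreasing in $t$, and we let $\epsilon\downarrow0$.

For (b), projection onto $x$ reduces the claim to $\E|1+X|^{-1/2}\le1+C\sigma^2$ for $X\sim\mathcal N(0,\sigma^2)$. On $|X|\le\frac12$, use Taylor's formula and symmetry. On $[-\frac32,-\frac12]$, the density of $X$ is at most $C\sigma^2$ and the singularity is integrable. The remaining set has probability at most $4\sigma^2$, and the integrand is bounded there.

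For (c), project onto a leading eigenvector of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
After multiplying the data by $R^{-1/2}$, we may assume $R=I$ and $\Sigma\preceq I$. Constants in this proof do not depend on $\kappa$. By enlarging $C_0$, we may assume that $r'/r$ is small. Let $\Phi=\chi|\G-y|^2+1-\chi$, where $\chi$ is a smooth cutoff that equals one near $z$ and is supported in a fixed ball on which $\G$ is bi-Lipschitz. Then $\Phi\ge cr^2$ at distance at least $r$ from $z$, and $\Phi\le Cr'^2$ within distance $r'$. By the maximal inequality, it suffices to show that $\sum_i\Phi(\theta_n^i)$ is a supermartingale while all particles are within $r$ of $z$.

Let $e\le2r$ be the diameter of the ensemble, and put
\[
\varrho_i=g^i-y,\qquad \widehat C=\frac1{J(J-1)}\sum_{p<q}(g^p-g^q)(g^p-g^q)^\top,\qquad a_i=(\varrho_i^\top\widehat C\varrho_i)^{1/2}.
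\]
Since $e^2/\kappa^2\le e$, all kernel values in \eqref{eq:pair} are $1+O(e)$. We have $|(g^p-g^q)\cdot\varrho_i|\le Ca_i$, and hence $(I+C_i^{gg})^{-1}\varrho_i=\varrho_i+O(ea_i)$. Also $D\G(\theta^i)(\theta^p-\theta^q)=g^p-g^q+O(e^2)$. It follows that
\[
|K_i|\le Ce^2,\qquad D\G(\theta^i)K_i=\widehat C+O(e^3),\qquad D\G(\theta^i)K_i\varrho_i=\widehat C\varrho_i+O(e^2a_i)=O(ea_i).
\]
For the step $\Delta_i=K_i(\xi^i-\varrho_i)$, Taylor's formula gives
\begin{align*}
\E\Phi(\theta^i+\Delta_i)-\Phi(\theta^i)
&=-2\varrho_i^\top D\G(\theta^i)K_i\varrho_i+\E|D\G(\theta^i)\Delta_i|^2+O(re^4)\\
&\le-2a_i^2+|\widehat C|^2+Cr(a_i^2+e^4).
\end{align*}
The matrix $\widehat C$ is the sample covariance of the $\varrho_i$, so $\sum_ia_i^2\ge(J-1)|\widehat C|^2\ge ce^4$. The total drift is therefore at most $(-2+\frac J{J-1}+Cr)\sum_ia_i^2$. This is nonpositive for $J\ge3$ and small $c_0$.
\end{proof}

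\section{Local estimates and proof of the logarithmic lower bound}\label{app:local}

Fix an $M$-mode configuration $Z$. Constants may now depend on $\G,Z,\kappa,\Sigma,R$, and on a bound for $|y-y_0|$. Estimates are for $\theta$ in a small closed ball $B(Z,\rho)$, and $o(\cdot)$ refers to $\theta\to Z$. We write $\theta^+$ for the next ensemble, $K^+=K(\theta^+)$, and $\mathsf K_n=|K(\theta_n)|$.

In all local martingale arguments, the chain is stopped when it leaves the ball. In these arguments we multiply $K$ by a fixed smooth, compactly supported cutoff $\chi$ that equals one near $Z$. This does not affect the stopped chain, and it makes the first two derivatives of $K$ globally bounded.

Put
\[
k_{ab}=k(z_a,z_b),\qquad W_a=\sum_bJ_bk_{ab},\qquad \bar z_a=\frac1{W_a}\sum_bJ_bk_{ab}z_b,\qquad \beta_{ab}=\nu_ak_{ab}(z_b-\bar z_a),
\]
where $\nu_a=1/(W_aD_i(Z))>0$ for $i\in I_a$. The points $\bar z_a$ are pairwise distinct. Indeed, let the center of the weights move with velocity $v=z_b-z_a$. Then the inner product of $v$ with the weighted mean grows at rate $\kappa^{-2}$ times the weighted variance of $v\cdot Z^j$, which is positive. Consequently, for every $b$ there is an $a$ with $\beta_{ab}\ne0$.

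We have $K(Z)=0$ and
\begin{equation}\label{eq:centered}
C_i^{\theta g}=D_i^{-1}\sum_jw_{ij}(\theta^j-\bar\theta_i)(g^j-y_0)^\top .
\end{equation}
Thus, for $i\in I_a$ and $j\in I_b$, the derivative of $K_i$ with respect to $\theta^j$ at $Z$ is
\begin{equation}\label{eq:deriv}
x\longmapsto\beta_{ab}(R^{-1}A_bx)^\top .
\end{equation}
Since $|\theta^+-\theta|\le C|K|(1+|\xi|)$ and $|K|\le C|\theta-Z|$, Taylor's formula gives, for $i\in I_a$,
\begin{equation}\label{eq:lin}
K_i^+=K_i+\sum_b\beta_{ab}\sum_{j\in I_b}\bigl[R^{-1}A_bK_j(y-y_0+\xi^j)\bigr]^\top+O\bigl(|\theta-Z|\,|K|(1+|\xi|^2)\bigr).
\end{equation}

\begin{lemma}[Growth of moments of the gain]\label{lem:growth}
Uniformly for $1<p\le\frac32$,
\[
\E|K^+|^p\ge\bigl(1+c(p-1)-C|\theta-Z|-C|y-y_0|\bigr)|K|^p .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be the part of the double sum in \eqref{eq:lin} that is linear in $\xi$, viewed as a tuple indexed by $i$. It is a centered Gaussian vector, linear in $K$. It is nonzero when $K\ne0$, because the $\xi^j$ are independent, each $A_b$ is injective, and for each $b$ some $\beta_{ab}$ is nonzero. The Hessian of $|x|^p$ is at least $p(p-1)|x|^{p-2}I$. For a tuple with $|K|=1$, this yields
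\[
\E|K+\zeta|^p\ge1+\frac{p-1}2\,\E\frac{|\zeta|^2}{1+|\zeta|}\ge1+c(p-1),
\]
by compactness of the unit sphere. Rescale, and handle the other terms of \eqref{eq:lin} with $|x+x'|^p\ge|x|^p-p|x|^{p-1}|x'|$.
\end{proof}

We isolate the following instability property.
\begin{itemize}
\item[(U)] There is a continuous function $\psi\ge0$, positively homogeneous of degree $\frac32$, such that $\E\psi(K^+)\ge\psi(K)+c|K|^{3/2}$ for all $\theta\in B(Z,\rho)$.
\end{itemize}
By Lemma~\ref{lem:growth}, (U) holds with $\psi=|K|^{3/2}$ when $\rho$ is small and $|y-y_0|\le\rho$.

\begin{lemma}[Occupation bound]\label{lem:occ}
Assume \textup{(U)} and $\mathsf K_0\le h$. Let $\tau$ be a bounded stopping time such that $\theta_n\in B(Z,\rho)$ and $\mathsf K_n\le h$ for $n<\tau$. Then
\[
\E\,\mathsf K_\tau^{3/2}+\E\sum_{n<\tau}\mathsf K_n^{3/2}\le Ch^{3/2}.
\]
The bound on the sum also holds for unbounded $\tau$.
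\end{lemma}

\begin{proof}
Let $\mathcal S$ be the expected sum. By (U), $\mathcal S\le C\,\E\,\mathsf K_\tau^{3/2}$. Since $\E|K^+|^2\le C|K|^2$, for every $H\ge1$ we have
\[
\E\,\mathsf K_\tau^{3/2}\le(Hh)^{3/2}+(Hh)^{-1/2}\,\E\sum_{n<\tau}\mathsf K_{n+1}^2\le(Hh)^{3/2}+CH^{-1/2}\mathcal S .
\]
Choose $H$ large enough to absorb the last term. The final assertion follows by monotone convergence.
\end{proof}

Let $m_a$ and $u_a$ be the averages of $\theta^i$ and $g^i$ over $I_a$, and put
\[
S_a=\sum_{i\in I_a}(\theta^i-m_a)(\theta^i-m_a)^\top,\qquad s^2=\sum_a\tr S_a,\qquad u=\max_{a,b}|u_a-u_b| .
\]

\begin{lemma}[Expansion of the gain]\label{lem:expand}
For $i,j\in I_a$,
\[
|K_i-K_j|\le C|\theta^i-\theta^j|(u+s^2),\qquad K_i=\nu_aL_aR^{-1}+o(u+s^2),
\]
where
\[
L_a=\sum_bk_{ab}\bigl[I+\kappa^{-2}(z_b-\bar z_a)(z_a-z_b)^\top\bigr]S_bA_b^\top+\sum_bJ_bk_{ab}(z_b-\bar z_a)u_b^\top .
\]
The last sum depends only on the differences of the $u_b$.
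\end{lemma}

\begin{proof}
Let $h(t,x)=k(t,x)\sum_qk(t,\theta^q)(x-\theta^q)$. Then $P(t)=\sum_ph(t,\theta^p)(g^p)^\top$ and $\sum_ph(t,\theta^p)=0$. Hence
\[
P(t)=\sum_b\sum_{p\in I_b}\bigl(h(t,\theta^p)-h(t,m_b)\bigr)(g^p-u_b)^\top+\sum_b\sum_{p\in I_b}h(t,\theta^p)(u_b-u_1)^\top .
\]
So $P$ and its $t$-derivative are $O(u+s^2)$. The other factors of the gain are smooth in the center $t$ of the weights, and the first bound follows.

For the second, use $g^p-u_b=A_b(\theta^p-m_b)+o(s)$. As $\theta\to Z$, the function $h(\theta^i,x)$ and its $x$-derivative converge locally uniformly to those of $W_ak(z_a,x)(x-\bar z_a)$. Thus $P(\theta^i)=W_aL_a+o(u+s^2)$. Finally, the denominator in \eqref{eq:pair} tends to $W_a^2D_i(Z)$, and $C_i^{gg}\to0$.
\end{proof}

The second property that we isolate says that the gain cannot vanish before the clusters have collapsed.
\begin{itemize}
\item[(H)] $|K|\ge c(u+s^2)$ for all $\theta\in B(Z,\rho)$.
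\end{itemize}

\begin{lemma}[Contraction is limited by the accumulated gain]\label{lem:super}
Consider either of the following situations:
\begin{itemize}
\item[(a)] $y=y_0$, all $J_a\ge3$, and $\ell(\theta)=|\theta-Z|$;
\item[(b)] \textup{(H)} holds, $J_1\ge4$, and $\ell(\theta)=(\tr S_1)^{1/2}$.
\end{itemize}
If $\rho$ is small and $\ell(\theta_0)>0$, then
\[
\ell(\theta_n)^{-1/2}\exp\Bigl(-C_1\sum_{l<n}\mathsf K_l\Bigr),
\]
stopped on leaving $B(Z,\rho)$, is a supermartingale for a suitable constant $C_1$.
\end{lemma}

\begin{proof}
Write $\ell=|X|$, where $X=\theta-Z$ in (a) and $X=(\theta^i-m_1)_{i\in I_1}$ in (b). Then $X^+$ is Gaussian with mean $X+O(\ell|K|)$. In (a), this follows from $|y-g^i|\le C\ell$. In (b), it follows from $|K_i-K_j|\le C\ell|K|$ and $|g^i-g^j|\le C\ell$ for $i,j\in I_1$.

Let $\lambda_i=\|K_i\Sigma^{1/2}\|$. In (a), let $I$ be a cluster containing the largest $\lambda_i$. In (b), let $I=I_1$. Put $\lambda=\max_{i\in I}\lambda_i$. The covariance $\Lambda$ of $X^+$ is block diagonal in (a), and is the centered projection of a block diagonal matrix in (b). In both cases,
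\[
\|\Lambda\|\le\lambda^2,\qquad\tr\Lambda\ge3\min_{i\in I}\lambda_i^2 ,
\]
where in (b) we use that centering multiplies the trace by $1-1/J_1$.

If $\min_I\lambda_i^2\ge\frac56\lambda^2$, apply Lemma~\ref{lem:gauss}(a). Otherwise, Lemma~\ref{lem:expand} gives
\[
\lambda\le C\max_{i,j\in I}|K_i-K_j|\le C\ell(u+s^2).
\]
The right side is at most $C\ell^2$ in (a) and at most $C\ell|K|$ in (b). Since also $\lambda\le C|K|$, both cases give $\lambda^2/\ell^2\le C|K|$, and we apply Lemma~\ref{lem:gauss}(b). In all cases $\E\,\ell(\theta^+)^{-1/2}\le\ell(\theta)^{-1/2}(1+C_1|K|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $t\in(0,1)$ be small, and put $N_j=\lceil\exp(2^j)\rceil$. Fix $j_0\geq1$, and let $\tau$ be the first $n\ge N_{j_0}$ with $|\theta_n-Z|>t/\log n$. We condition on $\mathcal F_{N_{j_0}}$, the history up to time $N_{j_0}$. Constants do not depend on this history, on $j_0$, or on $t$.

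For $j\ge j_0$ and $N_j\le n<N_{j+1}\wedge\tau$, we have $|\theta_n-Z|\le t2^{-j}$ and $\mathsf K_n\le h_j:=Ct2^{-j}\le1$. Take $p=1+2^{-j}$. For small $t$, Lemma~\ref{lem:growth} gives $\E|K^+|^p\ge(1+c2^{-j})|K|^p$ at these times. Summing, and then using Lemma~\ref{lem:occ} and Jensen's inequality, we obtain
\[
\E\sum_{N_j\le n<N_{j+1}\wedge\tau}\mathsf K_n^p\le C2^j\,\E\bigl[\mathsf K^p_{N_{j+1}\wedge\tau};\ \tau>N_j\bigr]\le C2^jh_j\le Ct .
\]
Moreover,
\[
\mathsf K_n\le N_{j+1}^{-2}+N_{j+1}^{2(p-1)}\mathsf K_n^p\le N_{j+1}^{-2}+C\mathsf K_n^p .
\]
Hence $T_j:=\sum_{N_{j_0}\le n<N_j\wedge\tau}\mathsf K_n$ satisfies $\E T_j\le Ctj+C$.

The nonnegative supermartingale of Lemma~\ref{lem:super}(a) is almost surely bounded. On $\{\tau=\infty\}$ we have $|\theta_{N_j}-Z|^{-1/2}\ge2^{j/2}$, and therefore $\liminf_jT_j/j\ge(\log2)/(2C_1)$. Fatou's lemma gives $\PP(\tau=\infty\mid\mathcal F_{N_{j_0}})\le Ct$.

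Fix $t$ with $Ct\le\frac12$. The events $\{\tau=\infty\}$ increase with $j_0$, so their union $E$ satisfies $\PP(E\mid\mathcal F_n)\le\frac12$ for every $n$. By L\'evy's zero--one law, $\PP(E)=0$. This proves the theorem with $c=t$.
\end{proof}

\section{Proof of transience}

We keep the conventions of Appendix~\ref{app:local}. We first verify (H). We then show that a small gain climbs back to a fixed level, from which the clusters can merge.

\begin{lemma}[Coercivity]\label{lem:coercive}
Property \textup{(H)} holds, for small $\rho$, in both cases of Theorem~\ref{thm:transient}.
\end{lemma}

\begin{proof}
The $L_a$ are linear in $(S_b,u_b-u_1)_b$. By Lemma~\ref{lem:expand} and compactness, it suffices to prove the following: if all $S_b\succeq0$ and all $L_a=0$, then all $S_b=0$ and all $u_b$ are equal.

\emph{Case (i).} Let $v=z_2-z_1$ and $q=k_{12}\in(0,1)$. Then $\bar z_1=z_1+\pi_1v$ and $\bar z_2=z_2-\pi_2v$, where $\pi_a=J_bq/(J_a+J_bq)$ for $\{a,b\}=\{1,2\}$. With the same indices,
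\[
L_a=S_aA_a^\top+q\bigl[I-\kappa^{-2}(1-\pi_a)vv^\top\bigr]S_bA_b^\top+J_a\pi_av(u_2-u_1)^\top .
\]
For $e\perp v$, the equations $e^\top L_a=0$ read $A_1S_1e+qA_2S_2e=0=A_2S_2e+qA_1S_1e$. Hence $S_ae=0$, so $S_a=\sigma_avv^\top$ with $\sigma_a\ge0$. We have
\[
\frac1{J_a\pi_a}=\frac1{J_a}+\frac1{J_bq},\qquad\frac{q(1-\pi_a)}{J_a\pi_a}=\frac1{J_b}.
\]
For any matrices of the form $S_a=\sigma_avv^\top$, these identities give
\begin{equation}\label{eq:diff}
\frac{L_2}{J_2\pi_2}-\frac{L_1}{J_1\pi_1}=v\bigl(\alpha_2\sigma_2A_2v-\alpha_1\sigma_1A_1v\bigr)^\top,\qquad
\alpha_a=\frac{q^{-1}-q}{J_b}+\frac{|v|^2}{\kappa^2J_a}>0 .
\end{equation}
The vectors $A_1v$ and $A_2v$ are nonzero and are not positive multiples of each other. So $\sigma_1=\sigma_2=0$, and then $u_1=u_2$.

\emph{Case (ii).} Let $f_{ab}=J_aJ_bk_{ab}(u_b-u_a)$. After multiplication by $W_a$, the last sum in $L_a$ becomes
\[
\sum_{b<c}J_bJ_ck_{ab}k_{ac}(z_b-z_c)(u_b-u_c)^\top .
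\]
For $b,c\ne a$, we have $k_{ab}k_{ac}|u_b-u_c|\le k_{ac}|f_{ab}|+k_{ab}|f_{ac}|$. Hence $L_a=0$ implies
\[
J_aS_aA_a^\top+\sum_b(z_b-z_a)f_{ab}^\top=O\bigl(\epsilon_\kappa(|S|+|f|)\bigr),\qquad \epsilon_\kappa=(1+\kappa^{-2})\max_{a\ne b}k_{ab},
\]
where $S=(S_a)$, $f=(f_{ab})$, and the constant is independent of $\kappa$.

Let $Q:\R^{d_\theta}\to\R^{d_y}$ be a polynomial map of degree at most two. It satisfies
\[
\bigl(DQ(z_a)+DQ(z_b)\bigr)(z_b-z_a)=2\bigl(Q(z_b)-Q(z_a)\bigr).
\]
Multiply the $a$th equation on the left by $DQ(z_a)$, take traces, and sum over $a$. This gives
\begin{equation}\label{eq:test}
\sum_aJ_a\tr\bigl(DQ(z_a)S_aA_a^\top\bigr)+2\sum_{a<b}f_{ab}\cdot\bigl(Q(z_b)-Q(z_a)\bigr)=O\bigl(\epsilon_\kappa(|S|+|f|)\bigr).
\end{equation}
For $Q=\G$ the second sum vanishes, so $|S|\le C\epsilon_\kappa(|S|+|f|)$.

No three of the $z_a$ are collinear, since otherwise $\G$ would be constant on their line, contrary to the injectivity of $A_a$. As $M\le5$, for each $a$ some product of two affine functions equals one at $z_a$ and zero at the other points. We can thus fix a quadratic interpolant for each of the finitely many $\{0,1\}$-valued functions on $\{z_1,\dots,z_M\}$.

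Given a coordinate vector $e\in\R^{d_y}$ and a level $t$, use \eqref{eq:test} with $Q(z_c)=e\,\mathbf 1\{e\cdot u_c>t\}$. The second sum then adds up $|e\cdot f_{ab}|$ over the pairs separated by the level. Every pair with $e\cdot f_{ab}\neq0$ is separated by some level. Hence $|f|\le C|S|+C\epsilon_\kappa(|S|+|f|)$. Since $\epsilon_\kappa\to0$ as $\kappa\to0$, the two bounds force $S=0$ and $f=0$ for small $\kappa$.
\end{proof}

\begin{lemma}[Reinflation]\label{lem:reinflate}
Assume \textup{(H)} and \textup{(U)} with $\rho$ small. Assume also that $J_1\ge4$ and that $\bar z_1\ne z_b$ for $b\ne1$. There is $\eta>0$ such that, from every $\theta\in B(Z,\rho/2)$ with $K(\theta)\ne0$, the chain hits
\[
\mathcal Q=\{\theta\in B(Z,\rho):|K(\theta)|\ge\eta\}
\]
with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Let $\gamma=1/20$. Suppose that $f=\mathsf K_0>0$ is small and that $B(\theta_0,f^\gamma)\subset B(Z,\rho)$. We claim that
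\begin{equation}\label{eq:epoch}
\PP\bigl(\mathsf K_n\ge f^{1-\gamma}\text{ at some time before the chain leaves }B(\theta_0,f^\gamma)\bigr)\ge1-Cf^{\gamma/2}.
\end{equation}

\emph{Step 1: the gain reaches the first cluster.} We seek $i\in I_1$ with $|K_i|\ge f^{1+\gamma}$. Some $j$ has $|K_j|\ge f/\sqrt J$, and if $j\in I_1$ there is nothing to do. Otherwise, fix $i\in I_1$ and take one step. The map \eqref{eq:deriv} is injective for this pair $i,j$. So the Gaussian vector $K_i(\theta_0)+DK_i(\theta_0)(\theta_1-\theta_0)$ has a covariance of norm at least $cf^2$. It differs from $K_i(\theta_1)$ by a term whose expected norm is $O(f^2)$. By Lemma~\ref{lem:gauss}(c) and Markov's inequality, $|K_i(\theta_1)|\ge f^{1+\gamma}$ except with probability $Cf^\gamma$.

\emph{Step 2: the first cluster spreads.} Take one more step. The difference between particle $i$ and another particle of $I_1$ is conditionally Gaussian, with a covariance of norm at least $cf^{2+2\gamma}$. So $\ell=(\tr S_1)^{1/2}\ge f^{1+2\gamma}$ except with probability $Cf^\gamma$. The expected total displacement of the stopped chain in Steps 1 and 2 is $O(f)$. It is therefore at most $f^\gamma/2$ except with probability $Cf^{1-\gamma}$.

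\emph{Step 3: the gain grows before the cluster can shrink.} Assume that Steps 1 and 2 succeeded and that $|K|<f^{1-\gamma}$ still holds. Continue until the first time $T$ at which
\[
|K|\ge f^{1-\gamma},\qquad\text{or}\qquad\ell\le f^{1+3\gamma},\qquad\text{or}\qquad|\theta-\theta_0|>f^\gamma .
\]
Sums below run over the times of this stage before $T$. At these times, (H) gives $\mathsf K_n\ge cf^{2+6\gamma}$. By Lemma~\ref{lem:occ}, $T<\infty$ almost surely and
\[
\E\sum\mathsf K_n\le Cf^{-1-3\gamma}\,\E\sum\mathsf K_n^{3/2}\le Cf^{-1-3\gamma+\frac32(1-\gamma)}\le Cf^{1/4}.
\]
Except with probability $Cf^{1/5}$, we thus have $\sum\mathsf K_n\le1$ and $\sum|\theta_{n+1}-\theta_n|\le f^\gamma/2$. Lemma~\ref{lem:super}(b) gives
\[
\PP\Bigl(\ell(\theta_T)\le f^{1+3\gamma},\ \sum\mathsf K_n\le1\Bigr)\le e^{C_1}f^{\gamma/2}.
\]
Outside these exceptional events, only the first stopping condition can occur. This proves \eqref{eq:epoch}.

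Now apply \eqref{eq:epoch} repeatedly, using the strong Markov property, until an attempt fails or the gain is at least $\eta$. If $\eta^{-\gamma}\ge2$, the starting values $f_0,f_1,\dots<\eta$ of successive attempts at least double. Hence $\sum f_j^{\gamma/2}\le C\eta^{\gamma/2}$ and $\sum f_j^\gamma\le C\eta^\gamma$ on every path. For small $\eta$, the total failure probability is at most $\frac12$, and all the balls used lie in $B(Z,\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transient}]
Label the clusters so that $J_1\ge4$. We have $\bar z_1\ne z_b$ for $b\ne1$: in case (i), $\bar z_1$ lies strictly between $z_1$ and $z_2$, and in case (ii), $\bar z_1\to z_1$ as $\kappa\to0$.

Choose $r$ and $r'$ as fixed multiples of $\min(1,\kappa^2)$ so that $r<\frac14\min_{a\ne b}|z_a-z_b|$ and Proposition~\ref{prop:stable} gives probability at least $\frac12$ at every $z_a$. Let $O$ be the open set of ensembles whose particles all lie at distance less than $r'$ from a single $z_a$. We claim that, for small $\rho$, every $\theta\in B(Z,\rho)$ with $K(\theta)\neq0$ can be steered into $O$ in two steps.

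Choose $i$ with $K_i\ne0$, say $i\in I_a$, and a unit vector $e\in\operatorname{range}K_i$. In the first step, move particle $i$ by $te$, with $t>0$ small, and keep the others fixed. Let $Z'$ be obtained from $Z$ by the same move. In $Z'$, only particle $i$ has a prediction different from $y_0$, and the difference has norm at least $ct$. By \eqref{eq:centered}, for $j\in I_b$ with $b\ne a$, the range of $K_j(Z')$ is spanned by
\[
z_a+te-\bar\theta_j(Z')=z_a-\bar z_b+O(t).
\]
In case (i), $z_a-\bar z_b$ is a nonzero multiple of $z_a-z_b$. In case (ii), $|\bar z_b-z_b|$ is exponentially small in $\kappa^{-2}$, and so it is less than $r'/4$ for small $\kappa$. In both cases we can fix $t<r'/2$ so that there are vectors $x_j$ with
\[
|z_b+K_j(Z')x_j-z_a|<r'/2 ,
\]
and these vectors are bounded uniformly in $e$. In the second step, use the $x_j$ as innovations, and keep the particles of $I_a$ fixed. By uniform continuity of $K$ on compact sets, the resulting ensemble lies in $O$ when $\rho$ is small. This proves the claim, with $\rho$ independent of $y$.

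Shrink $\rho$ so that (H) holds, and so that (U) and Lemma~\ref{lem:reinflate} apply whenever $|y-y_0|\le\rho$. Put $\delta=\min(\rho/2,r')$. An ensemble in $B(Z,\delta)$ with distinct particles has $K\ne0$, by (H). From there, the chain hits the compact set $\mathcal Q$ with probability at least $\frac12$. From $\mathcal Q$, it enters $O$ with probability bounded below, by steering. From $O$, all particles stay within $r$ of one $z_a$ forever with probability at least $\frac12$.

By repeated trials, infinitely many visits to $B(Z,\delta)$ almost surely imply that all particles eventually remain within $r$ of a single $z_a$. These two events are incompatible, so the first has probability zero.
\end{proof}

\section{Proof of the loss of a solution mode}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{Step 1: almost surely, every limit point satisfies $|\theta^1|=\dots=|\theta^J|$.} Consider an ensemble for which the moduli are not all equal. By \eqref{eq:pair},
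\[
e^{t^2/\kappa^2}P(t)=\sum_{p<q}c_{pq}\,e^{t(\theta^p+\theta^q)/\kappa^2},
\]
where $c_{pq}$ is a positive multiple of $(\theta^p-\theta^q)(g^p-g^q)$ and does not depend on $t$. This coefficient vanishes exactly when $|\theta^p|=|\theta^q|$, and otherwise it has the sign of $\theta^p+\theta^q$. Every nonzero term is thus strictly increasing in $t$, and $P$ has at most one zero.

All particles with $K_i=0$ therefore sit at one point, and the others can be moved anywhere. Move them so that the particles are not all equal and lie in one of the half-lines $[0,\infty)$ and $(-\infty,0]$. Then the nonzero $c_{pq}$ have a common sign, all gains are nonzero, and a second step reaches any prescribed ensemble.

Consider the two disjoint events that the whole ensemble eventually remains within $x_*/2$ of $x_*$, or within $x_*/2$ of $-x_*$. By steering and Proposition~\ref{prop:stable}, both have probabilities bounded below on each compact set of ensembles with unequal moduli. By repeated trials, such a compact set is almost surely visited only finitely often. A countable exhaustion completes Step 1.

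\emph{Step 2: the local dynamics.} Fix a partition into nonempty sets $I_1,I_2$. For $x>0$, let $Z(x)$ place $I_1$ at $-x$ and $I_2$ at $x$. It remains to show that almost surely no $Z(x)$ is a limit point.

Each $Z=Z(x)$ is a two-mode configuration at level $y_0=\G(x)$, with $A_2=-A_1=A:=\G'(x)>0$. So (H) holds by Lemma~\ref{lem:coercive}. One cluster has at least four particles, and we apply Lemmas~\ref{lem:super}(b) and~\ref{lem:reinflate} to that cluster. Note that $y-y_0$ need not be small.

Let $\bar K_a$ and $\bar\xi_a$ be the cluster averages of $K_i$ and $\xi^i$. Put
\[
b_a=J_2\beta_{a2}=-J_1\beta_{a1}=2x\,\nu_aJ_a\pi_a>0,\qquad\mu=\bar K_1+\bar K_2,\qquad\omega=\frac{\bar K_2}{b_2}-\frac{\bar K_1}{b_1}.
\]
Lemma~\ref{lem:expand} and (H) give $K_i=\bar K_a+o(|K|)$ for $i\in I_a$. So $|K|$ is comparable to $|\mu|+|\omega|$. Since $A_2=-A_1>0$, the right side of \eqref{eq:diff} is nonnegative, and therefore
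\begin{equation}\label{eq:omega}
\omega\ge|\omega|-o(|K|).
\end{equation}
By \eqref{eq:lin}, up to errors $o(|K|)(1+|\xi|^2)$,
\begin{equation}\label{eq:scalar}
\omega^+=\omega,\qquad\mu^+=Y\mu+Y'\omega,
\end{equation}
where
\[
Y=1+\frac AR\bigl[(b_1+b_2)(y-y_0)+b_1\bar\xi_1+b_2\bar\xi_2\bigr],\qquad Y'=\frac ARb_1b_2(\bar\xi_2-\bar\xi_1).
\]
The Gaussian variable $Y\mu+Y'\omega$ has positive variance whenever $(\mu,\omega)\ne0$.

\emph{Step 3: the case $\E|Y|^{3/2}>1$.} This includes $x=x_*$, where $\E Y=1$. There are $c,C>0$ with
\[
\E|Y\mu+Y'\omega|^{3/2}\ge(1+c)|\mu|^{3/2}-C|\omega|^{3/2}.
\]
Let $\psi=\bigl(|\mu|^{3/2}-(C/c)|\omega|^{3/2}\bigr)_+$, and let $\bar\psi$ be its expectation after the exact linear update \eqref{eq:scalar}. Jensen's inequality gives $\bar\psi\ge(1+c)\psi$. Also $\bar\psi>0$ away from the origin, because Gaussian variables are unbounded. By homogeneity and compactness,
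\[
\bar\psi-\psi\ge\frac c{1+c}\,\bar\psi\ge c'(|\mu|+|\omega|)^{3/2}.
\]
The errors in \eqref{eq:scalar} change the expectation by $o(|K|^{3/2})$. So (U) holds on a small ball.

Let $U_x$ be the interior of $B(Z,\rho/2)$. By Lemma~\ref{lem:reinflate} and repeated trials, a limit point in $U_x$ almost surely entails a limit point with $K\ne0$. Step 1 excludes this. Hence $U_x$ almost surely contains no limit point.

\emph{Step 4: the case $\E|Y|^{3/2}\le1$.} Here $x\ne x_*$, and $\E|Y|<1$ by the strict form of Jensen's inequality. Put
\[
\varsigma=\operatorname{sign}(x-x_*),\qquad m=\frac{m_2/b_2-m_1/b_1}{1/b_1+1/b_2},
\]
so that $m=x'$ at $Z(x')$. We have
\[
\E m^+-m=\frac{(y-y_0)\,\omega}{1/b_1+1/b_2}+o(|K|),
\]
and $y-y_0$ has sign $-\varsigma$. By \eqref{eq:omega} and \eqref{eq:scalar},
\[
\varsigma(\E m^+-m)\le-c|\omega|+o(|K|),\qquad\E|\mu^+|-|\mu|\le-c|\mu|+C|\omega|+o(|K|).
\]
Let $V=\chi\,\varsigma(m-x)+\epsilon|\mu|$, where $\mu$ is computed from the cut-off gain and $\epsilon>0$ is small. This function is bounded and continuous. The cutoff changes the drift of its first term by $O(|K|^2)$. Hence
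\[
\E V(\theta^+)\le V(\theta)-c|K|\qquad\text{on }B(Z,\rho)
\]
for small $\rho$. We also require that $2\rho<\min(x,|x-x_*|)$ and that $\chi=1$ on $B(Z,2\rho)$.

Put $w=\rho/(2\sqrt J)$ and $U_x=\{|\theta-Z|<\rho/2,\ V<w/2\}$, which is an open neighborhood of $Z$. Start in $U_x$ with distinct particles. Let $\tau$ be the first time at which $|\theta-Z|\ge\rho$ or $|K|\ge\eta$, where $\eta>0$ will be chosen below. The drift inequality gives $\E\sum_{n<\tau}\mathsf K_n\le C$, with $C$ independent of $\eta$.

On $\{\tau=\infty\}$, the sum $\sum\mathsf K_n$ is almost surely finite. Lemma~\ref{lem:super}(b) then keeps the spread of the large cluster bounded away from zero. By (H), the same is true of $\mathsf K_n$, which is a contradiction. So $\tau<\infty$ almost surely.

Since $V$ is bounded and $\E V(\theta_\tau)\le w/2$, we have $\PP(V(\theta_\tau)\le w)\ge c_2>0$, with $c_2$ independent of $\eta$ and of the starting point. Moreover,
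\[
\PP(|\theta_\tau-Z|>2\rho)\le\rho^{-2}\,\E\sum_{n<\tau}|\theta_{n+1}-\theta_n|^2\le C\eta\rho^{-2},
\]
and we choose $\eta$ to make this at most $c_2/2$. With probability at least $c_2/2$, the chain thus hits the compact set
\[
\mathcal Q_x=\bigl\{\theta\in B(Z,2\rho):V\le w\bigr\}\cap\bigl\{|\theta-Z|\ge\rho\ \text{or}\ |K|\ge\eta\bigr\}.
\]
By repeated trials, a limit point in $U_x$ almost surely entails a limit point in $\mathcal Q_x$. By Step 1, the latter is some $Z(x')$. There $K=0$ and $V=\varsigma(x'-x)$, so
\[
\rho/\sqrt J\le\varsigma(x-x')\le2\rho/\sqrt J .
\]
In particular, $x'$ lies strictly between $x_*$ and every $x''$ with $Z(x'')\in U_x$.

\emph{Step 5: conclusion.} Countably many sets $U_x$ cover $\{Z(x):x>0\}$. Almost surely, the conclusions of Steps 3 and 4 hold for all of them. Suppose that some $Z(x_0)$ is a limit point. The set of limit points is closed. So in the closed interval between $x_0$ and $x_*$ there is a point $x''$ nearest to $x_*$ for which $Z(x'')$ is a limit point. A set $U_x$ of the cover containing $Z(x'')$ cannot come from Step 3. If it comes from Step 4, we obtain a nearer point, which is a contradiction. There are finitely many partitions, so the theorem follows.
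\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
While a restricted cluster stays within distance $1$ of its solution, it evolves under the linear map $t\mapsto\pm t$. After a translation, this evolution does not depend on $x_*$. By Proposition~\ref{prop:stable}, there is $r'\in(0,1)$, independent of $x_*$, such that with probability at least $1-\epsilon$ both restricted clusters stay within distance $1$ of their solutions forever.

Work on this event and on the almost sure event of Theorem~\ref{thm:loss}. Take a subsequence along which $\max_i|\theta_n^i-\widetilde\theta_n^i|$ has a finite limit. Along it $\theta_n$ is bounded, so a further subsequence converges to an ensemble $(t,\dots,t)$. The number $t$ is at distance at least $x_*-1$ from one of the intervals $[-x_*-1,-x_*+1]$ and $[x_*-1,x_*+1]$. The limit is therefore at least $x_*-1$.
\end{proof}

\end{document}
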